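# One Half Is the Exact Inertia Threshold for Stability of the Forward–Backward Algorithm on the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much inertia the forward–backward algorithm for the LASSO can carry before its iterates become unstable under changes of the data. For step size at most $1/L$ and constant inertia $\theta\le 1/2$, errors are amplified by at most an absolute constant, in every dimension and for every number of iterations. The same holds for every separable convex regularizer, although for general firmly nonexpansive mappings it fails above $1/3$. If the inertial parameters lie in $[0,1]$ and tend to a limit above $1/2$, as in FISTA, then for every large $N$ there is a LASSO problem with $O(N)$ variables on which an exponentially small change of the data moves the $N$-th iterate by $N^{-O(1)}$. This happens at every point of a ball of data of radius $N^{-O(1)}$, and also for the accelerated S-algorithm of Janngam and Wattanataweekul. As an application, for every large $m$ we construct a distribution such that, with high probability, changing any one of $m$ training targets by at most $1/m$ can move the predictor obtained after $O(\log m)$ steps by $(\log m)^{-O(1)}$.

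**Keywords:** algorithmic stability; FISTA; forward–backward algorithm; inertial technique; LASSO

## 1. Introduction

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$, and *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$, for all $x,y\in H$. Iterating such a mapping never amplifies an error. This property is at risk once an inertial term is added, as in the methods of Polyak [1] and Nesterov [2], or in the algorithm FISTA of Beck and Teboulle [3] for the LASSO [4].

Janngam and Wattanataweekul [5] combined inertia with an S-iteration for countable families of $G$-nonexpansive mappings. Their analysis assumes summable inertial parameters. Their experiments train an extreme learning machine [6] through the LASSO with inertia $0.9$, stop after 400 steps, and compare the resulting classifier with that of FISTA. The predictor in such an experiment is a finite iterate. Convergence theorems do not say whether it depends stably on the training data, which is the property behind the generalization bounds of Bousquet and Elisseeff [7] and Hardt et al. [8].

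Alvarez and Attouch [9] proved convergence of the inertial proximal method for inertia below $1/3$; see Lorenz and Pock [10] for forward–backward splitting. The estimate in [9] uses only firm nonexpansiveness, so it applies equally to the difference of two runs. No estimate of that kind can pass $1/3$ (Remark 1). Chen et al. [11] showed that Nesterov's method is polynomially stable on convex quadratics. Attia and Koren [12] showed that it is exponentially unstable on certain smooth convex functions, built piece by piece along two trajectories. Bolte et al. [13] found that derivatives of heavy-ball iterates can blow up on a piecewise quadratic function. Recently, Lei et al. [14] obtained stability bounds for stochastic momentum methods on smooth losses. These results do not decide the case of the LASSO, where the loss is exactly quadratic and the only nonlinearity is soft thresholding.

We show that, for the inertial forward–backward algorithm on the LASSO with step size at most $1/L$, the threshold is exactly $1/2$. Constant inertia up to and including $1/2$ is stable, with an absolute constant. Above $1/2$ there are problems whose iterates are exponentially sensitive throughout an open set of data. In particular, the stability of Nesterov's method on quadratics does not survive an $\ell_1$ penalty.

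The stability proof pairs the recursion with a sequence that depends on its future. This idea comes from the multipliers of Zames and Falb [15]; see also [16]. The inequality needed here, Lemma 2, allows the nonlinearity to change arbitrarily with time, and appears to be new. The instability proof combines the amplification mechanism of [12] with repeated folding by a rectifier, as in Telgarsky [17], and realizes both inside a single LASSO problem.

Section 2 contains definitions and examples. The two main theorems are proved in Section 3 and applied to learning problems in Section 4. Section 5 concludes the paper.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, coordinatewise for vectors, and $F(T)$ for the fixed point set of $T$. A mapping $\Phi:\ell^2(I)\to\ell^2(I)$ is called a *shrinkage* if $(\Phi x)_i=\phi_i(x_i)$, where each $\phi_i:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz. For any $x,x'$ we then have
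$$\Phi x-\Phi x'=D(x-x'),\tag{1}$$
where $D$ is diagonal with entries in $[0,1]$ and depends on $x,x'$.

**Definition 1.** A family $\{T_n\}$ is *coordinatewise* if there are shrinkages $\Phi_n$ and one linear operator $V:H\to\ell^2(I)$ with $\|V\|\le1$ such that either

(i) $T_n=V^*\Phi_nV$ on $H$ for all $n$; or

(ii) $T_n=\Phi_nVV^*$ on $\ell^2(I)$ for all $n$.

**Example 1.** On $\mathbb R^M$, let $f(x)=\frac12\langle Qx,x\rangle-\langle b,x\rangle$, where $Q$ is symmetric positive semidefinite and $L=\|Q\|$. Let $g(x)=\sum_i g_i(x_i)$, with each $g_i$ proper, convex and lower semicontinuous. For $\gamma>0$ with $\gamma L\le1$, the forward–backward operator
$$Tx=\operatorname{prox}_{\gamma g}\big(x-\gamma(Qx-b)\big)\tag{2}$$
has form (ii), with $V=(I-\gamma Q)^{1/2}$ and $\Phi u=\operatorname{prox}_{\gamma g}(u+\gamma b)$. The LASSO is the case $g=\lambda\|\cdot\|_1$. The elastic net and box-constrained least squares are also included.

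**Example 2.** Let $f(x)=\sum_i\psi_i((\mathbf Hx)_i)$, where $\mathbf H$ is a matrix and each $\psi_i$ is convex with $1$-Lipschitz derivative. If $\gamma>0$ and $\gamma\|\mathbf H\|^2\le1$, then $I-\gamma\nabla f$ has form (i). Take $V=(\sqrt\gamma\,\mathbf H,(I-\gamma\mathbf H^T\mathbf H)^{1/2})$, and let $\Phi$ act by $u_i\mapsto u_i-\sqrt\gamma\,\psi_i'(u_i/\sqrt\gamma)$ on the first block and as the identity on the second.

A family $\{T_n\}$ satisfies the *NST-condition (I) with $T$* [18] if $\|x_n-T_nx_n\|\to0$ implies $\|x_n-Tx_n\|\to0$ for every bounded sequence $\{x_n\}$. The following standard fact combines demiclosedness with Opial's lemma.

**Lemma 1** ([19]). *Let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$. If $\|x_n-Tx_n\|\to0$ and $\|x_n-x^*\|$ converges for every $x^*\in F(T)$, then $\{x_n\}$ converges weakly to a point of $F(T)$.*

## 3. Main Results

We study the accelerated S-algorithm of [5] with constant averaging parameters.

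**Algorithm 1.** Take $\alpha\in[0,1]$, $\beta\in(0,1]$, $\theta_n\in[0,1]$ and $x_1=y_0$. For $n\ge1$, compute
$$z_n=(1-\beta)x_n+\beta T_nx_n,\qquad y_n=(1-\alpha)T_nx_n+\alpha T_nz_n,\qquad x_{n+1}=y_n+\theta_n(y_n-y_{n-1}).$$

For $\alpha=0$ and the operator (2), this is the inertial forward–backward algorithm. FISTA is such an algorithm with $\theta_n\to1$.

### 3.1. Stability up to one half

For a square-summable sequence $(p_n)_{n\in\mathbb Z}$ of numbers or vectors, put $\bar p_n=(1+\theta)p_{n-1}-\theta p_{n-2}$ and
$$s_n=\sum_{k\ge0}2^{-k-1}p_{n+k},\qquad q_n=2s_n-s_{n-1},\qquad w_n=\tfrac12(3q_n-q_{n+1}).\tag{3}$$
Note that $p_n=2s_n-s_{n+1}$.

**Lemma 2.** *Let $\theta\in[0,1/2]$, let $p\in\ell^2(\mathbb Z)$ be real, and let $d_n\in[0,1]$ be arbitrary. Then*
$$\sum_n(p_n-d_n\bar p_n)w_n\ \ge\ \tfrac7{16}(1-2\theta)\sum_n(p_n-p_{n-1})^2.\tag{4}$$

**Proof.** Both sides are affine in $\theta$, so it suffices to treat $\theta=0$ and $\theta=1/2$. Put $a_n=s_n-s_{n-1}$, so that $p_n=s_n-a_{n+1}$ and $q_n=s_n+a_n$. For a polynomial $P$ in $c=\cos\omega$, write
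$$[P]=\frac1{2\pi}\int_{-\pi}^{\pi}P(\cos\omega)\,|\hat a(\omega)|^2\,d\omega .$$

Let $\theta=0$. Parseval's identity gives
$$4\sum(p_n-p_{n-1})w_n=[22-14c],\qquad \sum(w_n-p_{n-1})^2=[\tfrac{53}4-7c],\qquad \sum(p_n-p_{n-1})^2=[5-4c].$$
Since $d_np_{n-1}w_n\le\frac14(p_{n-1}+w_n)^2$, the left side of (4) is at least
$$\sum(p_n-p_{n-1})w_n-\tfrac14\sum(w_n-p_{n-1})^2=\tfrac7{16}[5-4c].$$

Now let $\theta=1/2$. The sum in (4) converges absolutely and is affine in each $d_n$. We may therefore assume that $d_n=0$ on a finite set $A$ and $d_n=1$ elsewhere. Put
$$v_n=5a_n-2a_{n-1}-2a_{n+1},\qquad F_n=\tfrac52(a_n^2+a_{n-1}^2)-4a_na_{n-1}\ge0.$$
By Parseval's identity,
$$4\sum(p_n-\bar p_n)w_n=[(5-4c)(4-2c)]=\tfrac12\sum v_n^2+\tfrac32\sum F_n .$$
Moreover, $\bar p_n=q_{n-1}-\frac32a_n$, $w_n=p_n+\frac32a_n$ and $v_n=3a_n+2(p_n-q_{n-1})$. Hence
$$4\bar p_nw_n+\tfrac12v_n^2=2p_n^2+2q_{n-1}^2-\tfrac92a_n^2 .$$
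After discarding the terms $v_n^2$ with $n\notin A$, it remains to prove
$$\tfrac32\sum_nF_n+\sum_{n\in A}(2p_n^2+2q_{n-1}^2)\ge\tfrac92\sum_{n\in A}a_n^2.\tag{5}$$

We use the inequality
$$F_n\ge\tfrac32\big|\,a_n|a_n|-a_{n-1}|a_{n-1}|\,\big|.\tag{6}$$
It is immediate when $a_na_{n-1}\le0$. Otherwise it follows from $F_n-\frac32(a_n^2-a_{n-1}^2)=(a_n-2a_{n-1})^2$ and symmetry.

We claim that, for consecutive elements $i<j$ of $A$,
$$\tfrac32\sum_{n=i+1}^jF_n+2p_i^2+2q_{j-1}^2\ge\tfrac94(a_i^2+a_j^2).\tag{7}$$
Observe that
$$2p_i^2+2q_{j-1}^2\ge(q_{j-1}-p_i)^2=\Big(a_{i+1}+a_{j-1}+\sum_{n=i+1}^{j-1}a_n\Big)^2.\tag{8}$$
There are three cases.

- If $j=i+1$, then (7) follows from (8) and the identity $\frac32F_j+(a_i+a_j)^2-\frac94(a_i^2+a_j^2)=F_j$.
- If $a_i,\dots,a_j$ include a zero or both signs, the total variation of $a_n|a_n|$ on $[i,j]$ is at least $a_i^2+a_j^2$. Then (6) gives (7).
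- Otherwise $j\ge i+2$ and these numbers have one sign. Let $\mu$ be their least absolute value. By (6), the first term of (7) is at least $\frac94(a_i^2+a_j^2-2\mu^2)$, while (8) contributes at least $9\mu^2$.

Finally, $a_n\to0$ as $|n|\to\infty$. So (6) gives $\frac32\sum_{n\le i}F_n\ge\frac94a_i^2$ for $i=\min A$, and $\frac32\sum_{n>j}F_n\ge\frac94a_j^2$ for $j=\max A$. Adding these to the inequalities (7) proves (5). The case $A=\emptyset$ is trivial. $\square$

**Proposition 1.** *Let $\theta\in[0,1/2]$ and $J_n=V^*D_nV$, where $V:H\to\ell^2(I)$ has norm at most one and each $D_n$ is diagonal with entries in $[0,1]$. Suppose that $p_n=0$ for $n<n_1$ and $p_n=J_n\bar p_n+f_n$ for $n\ge n_1$. Then*
$$\max\{\|p_n\|,\|\bar p_{n+1}\|\}\le6\sum_{k=n_1}^n\|f_k\|.$$
*If $\theta<1/2$ and only finitely many $f_k$ are nonzero, then also $\sum\|p_n-p_{n-1}\|^2<\infty$.*

**Proof.** By linearity and a shift of the index, we may assume that $n_1=0$ and that $f_0=p_0$ is the only nonzero $f_k$. Replace $V$ by $(V,(I-V^*V)^{1/2})$, written in an orthonormal basis of the second summand, and extend $D_n$ by zero. We may thus assume that $V^*V=I$.

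Put $u_n=(p_n-\theta p_{n-1})/(1-\theta)$. Then
$$p_n=\theta p_{n-1}+(1-\theta)u_n,\qquad \bar p_{n+1}=\theta p_n+(1-\theta)u_n,\qquad p_n-\bar p_n=(1-\theta)(u_n-u_{n-1}).\tag{9}$$
Fix $N\ge0$ and $r\in(0,1)$, and let $m_N=\max_{n\le N}\|u_n\|$. For $n>N$, redefine $D_n=I$ and $u_n=r^{n-N}u_N$, and define $p_n$ by (9). The new sequence $p$ is square-summable and bounded by $m_N$. Apply Lemma 2 to each coordinate of $Vp$ and sum over the coordinates:
$$\langle p_0,w_0\rangle+(1-\theta)\sum_{n>N}\langle u_n-u_{n-1},w_n\rangle\ge\tfrac7{16}(1-2\theta)\sum_{n\le N}\|p_n-p_{n-1}\|^2.\tag{10}$$

By (3), both $q_0$ and $w_0=\frac12(q_0+2p_0-p_{-1})$ are weighted averages of the vectors
$$2p_n-p_{n-1}=2(1-\theta)u_n-(1-2\theta)p_{n-1}.$$
Thus $\|w_0\|\le(3-4\theta)m_N\le3(1-\theta)m_N$.

Next, $w$ is the convolution of $u$ with an exponentially decaying kernel of sum one. Hence $\sum\|w_n-u_n\|$ is at most a constant times $\sum\|u_n-u_{n-1}\|$, which does not depend on $r$. For $n>N$ we have $\|u_n-u_{n-1}\|\le(1-r)\|u_N\|$. Therefore, as $r\uparrow1$,
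$$\sum_{n>N}\langle u_n-u_{n-1},w_n\rangle=-\frac r{1+r}\|u_N\|^2+o(1)\to-\tfrac12\|u_N\|^2 .$$
It follows from (10) that
$$\tfrac12(1-\theta)\|u_N\|^2+\tfrac7{16}(1-2\theta)\sum_{n\le N}\|p_n-p_{n-1}\|^2\le3(1-\theta)m_N\|p_0\|.$$
Applying this at an index where the maximum $m_N$ is attained gives $m_N\le6\|p_0\|$. Both assertions now follow from the last display and (9). $\square$

**Theorem 1.** *Let $\{T_n\}$ be a coordinatewise family and let $\alpha=0$. Suppose that $S:=\sum|\theta_n-\theta|<\infty$ for some $\theta\in[0,1/2]$. Let $\{y_n\}$ be generated by Algorithm 1, and let $\{y_n'\}$ be generated in the same way from $y_0'$, but with $y_n'=T_nx_n'+\varepsilon_n$. Then, for all $n$,*
$$\|y_n'-y_n\|\le6e^{12S}\Big(2\|y_0'-y_0\|+\sum_{k=1}^n\|\varepsilon_k\|\Big).$$

**Proof.** Put $\delta_n=y_n'-y_n$ and $\delta_{-1}=\delta_0$, and first suppose $\theta_n\equiv\theta$. In case (i), (1) gives $\delta_n=V^*D_nV\bar\delta_n+\varepsilon_n$ for $n\ge1$. Apply Proposition 1 to $p_n=\delta_n$, with $n_1=-1$, $D_{-1}=D_0=0$ and $f_{-1}=f_0=\delta_0$.

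In case (ii), $\delta_n=D_nVV^*\bar\delta_n+\varepsilon_n$. Apply Proposition 1 in the same way to $p_n=V^*\delta_n$, and use $\|\delta_n\|\le\|\bar p_n\|+\|\varepsilon_n\|$.

For general $\theta_n$, step $k+1$ has an additional error of norm at most $2|\theta_k-\theta|\max_{j\le k}\|\delta_j\|$. The discrete Gronwall inequality gives the factor $e^{12S}$. $\square$

The summability assumption of [5] is the case $\theta=0$. Proposition 1 also yields a convergence theorem for countable families with constant inertia.

**Corollary 1.** *Let $\{T_n\}$ have form (i) and satisfy the NST-condition (I) with a nonexpansive $T$ such that $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$. If $\alpha=0$ and $\theta_n\equiv\theta<1/2$, then $\{x_n\}$ converges weakly to a point of $F(T)$. The statement is false for every $\theta\in(1/2,1]$.*

**Proof.** Let $x^*\in F(T)$. Proposition 1, applied to $y_n-x^*$, gives $\sum\|y_n-y_{n-1}\|^2<\infty$. The numbers $\phi_n=\|y_n-x^*\|^2$ satisfy
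$$\phi_{n+1}-\phi_n\le\theta(\phi_n-\phi_{n-1})+\theta(1+\theta)\|y_n-y_{n-1}\|^2.$$
As in [9], it follows that $\sum(\phi_{n+1}-\phi_n)_+<\infty$, so $\phi_n$ converges. Since $x_n-T_nx_n=x_n-y_n\to0$, the NST-condition and Lemma 1 give weak convergence.

If $\theta>1/2$, choose $K$ with $\Lambda=\theta+\dots+\theta^K>1$. On $\mathbb R$, let $T_n=0$ when $K+1$ divides $n$, and $T_n=(1-\epsilon)I$ otherwise. The hypotheses hold with $T=0$. Each period multiplies the iterate preceding the zero step by a factor that tends to $-\Lambda$ as $\epsilon\downarrow0$. So the run from $y_0=1$ is unbounded for small $\epsilon>0$. $\square$

**Remark 1.** Firm nonexpansiveness alone cannot give Theorem 1. Multiplication by $(1+i\omega)^{-1}$ is firmly nonexpansive on $\mathbb C=\mathbb R^2$. For $\theta<1$, the characteristic equation $(1+i\omega)\zeta^2=(1+\theta)\zeta-\theta$ has a root with
$$\log|\zeta|=\frac{3\theta-1}{2(1-\theta)^3}\,\omega^2+O(\omega^3).$$
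For small $\omega\neq0$, errors therefore grow exponentially whenever $\theta>1/3$.

### 3.2. Sensitivity above one half

Let $y_N(Q,b)$ denote the $N$-th iterate of Algorithm 1 from $y_0=0$, where every $T_n$ is the operator (2) with $\gamma=1$ and $g=\lambda\|\cdot\|_1$.

**Theorem 2.** *Let $\alpha\in[0,1]$ and $\beta\in(0,1]$, and let $\theta_n\in[0,1]$ converge to $\theta>1/2$. There are constants $\rho>1$, $C$ and $N_0$ with the following property. For every $N\ge N_0$, there exist a dimension $M\le2N+2$, numbers $\lambda>0$ and $\mu\in[N^{1-C},N^{-2}]$, a symmetric matrix $Q_0$ and a vector $b_0$ with*
$$\|Q_0-\mu I\|\le\mu/N,\qquad\|b_0\|\le\mu/N,$$
*such that, for every symmetric $Q$ and every $b$ with $\|Q-Q_0\|,\|b-b_0\|\le N^{-C}$, and every unit vector $v$ with $|v_M|\ge1/N$:*

*(i) there is $s\in(0,\rho^{-N}]$ with $\|y_N(Q,b+sv)-y_N(Q,b)\|\ge N^{-C}$;*

*(ii) $\big\|\frac{d}{ds}y_N(Q,b+sv)\big\|\ge\rho^N$ for all but finitely many $s\in[0,N^{-C}]$.*

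Here $\frac\mu2I\preceq Q\preceq I$. So the step size is admissible, and the exact minimizer is unique and $(2/\mu)$-Lipschitz in $b$. The exponential sensitivity is created by the algorithm.

**Proof.** Number the *evaluation points* $x_1,z_1,\dots,x_N,z_N$ by $i=1,\dots,J$. If $\alpha=0$, the points $z_n$ are not used, and we omit them and everything attached to them.

*Step 1. A model in one variable.* Run Algorithm 1 on $\mathbb R$, with the $i$-th evaluation replaced by $x\mapsto(x+\varphi_i)_+$. We call $x+\varphi_i$ its *argument*. Along a given reference run, the shifts $\varphi_i$ can be chosen to give the two arguments of a step any prescribed values. We use three kinds of step.

- An *open* step has arguments $(1,1)$. Then $y_n=1$, and nearby $y_n$ has slope $1$ as a function of $x_n$.
- A *closed* step has arguments $(-1,-1)$. Then $y_n=0$ for all nearby $x_n$.
- A *hinge* has arguments $(0,-1)$ or $(1,0)$. The left and right slopes $(d_-,d_+)$ are then $(0,1-\alpha)$ or $(1-\alpha,1)$, respectively. The argument with reference value zero is the *hinge argument*.

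The first $n_0$ steps are open. The remaining steps are grouped into blocks, designed with $\theta$ in place of $\theta_n$. Each block begins with a closed step $n$, whose shifts are computed from the preceding reference run. Since $y_n=0$ and $x_{n+1}=-\theta y_{n-1}$, the rest of the block depends only on its *input* $U=y_{n-1}$. Its remaining shifts are computed from a reference input $r$. Its last iterate is its *output*.

Put $\Lambda_k=\theta+\dots+\theta^k$. As $\theta>1/2$, we can fix $K$ with $\Lambda:=\Lambda_K>1$. A *stretch* is a closed step followed by $K$ open steps. For $U$ near $r$, its output is $1-\Lambda(U-r)$.

A *fold* is a closed step, an open step, a hinge, and then $k$ open steps. For $U$ near $r$, its hinge argument is $-\theta(1+\theta)(U-r)$ and its output is
$$1+g_k(d)(U-r),\qquad g_k(d)=\theta\big(\Lambda_k-d(1+\theta)(1+\Lambda_k)\big),$$
where $d=d_-$ for $U\ge r$ and $d=d_+$ for $U\le r$. Note that $g_1(0)=\theta^2$ and $g_k(1)<0$. If $g_1(1-\alpha)<0$, take the first hinge and $k=1$. If $g_1(1-\alpha)>0$, take the second hinge and $k=1$. If $g_1(1-\alpha)=0$, take the second hinge and $k=2$; then $g_2(1-\alpha)=\theta^3/(1+\theta)$. In every case,
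$$a_+:=g_k(d_-)\in(0,1],\qquad a_-:=-g_k(d_+)>0,$$
so the fold is V-shaped. Put
$$\chi=\frac{a_+a_-}{a_++a_-}<1,\qquad u_*=\frac{a_+}{a_++a_-}.$$
If $r$ has relative position $u_*$ in a short interval, the fold sends both endpoints to the same point and multiplies the length by $\chi$.

Let $\eta,\ell>0$ be small, with $(1+\eta)\chi\le1$. We define intervals $I_j$ of length $\ell_j$, starting from the interval $I_1$ of length $\ell$ centred at $1$. Block $j$ is a fold if $\ell_j\ge\ell$, and a stretch otherwise. Its reference input has relative position $u_*$ in $I_j$. The interval $I_{j+1}$ is the image of $I_j$, enlarged about its centre by the factor $1+\eta$.

Then $1\in I_j$ and $\chi\ell\le\ell_j\le2\Lambda\ell$, and the shifts are uniformly bounded. If $k_0$ is an integer with $\Lambda^{k_0}\chi\ge1$, at most $k_0$ stretches occur in a row.

Put
$$\sigma=\min\Big\{\frac1{u_*},\frac1{1-u_*}\Big\}\in(1,2],\qquad c_*=\tfrac12\min\{u_*,1-u_*\}.$$
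We choose the constants in the following order. First, $\eta$ is so small that also
$$(1-2\eta)^{2k_0+2}\ge\sigma^{-1/2},\qquad\eta\Big(k_0+2+\frac1{2c_*}\Big)\le c_*.\tag{11}$$
Next, $\ell$ is small, and $\delta>0$ is small compared with $\eta\ell$. Then $n_0\ge1/\delta$ is such that $|\theta_n-\theta|\le\delta$ for $n\ge n_0$. Finally, $N$ is large. Blocks have bounded length and their order does not depend on $n_0$. By varying $n_0$ in a bounded range, we arrange that step $N$ ends a block.

*Step 2. Producing the shifts with additional variables.* Let $M=J+2$, and write vectors as $X=(X_0,X_1,\dots,X_J,X_*)$. Consider Algorithm 1, started at zero, for the single mapping
$$X_0\mapsto(X_0+1)_+,\qquad X_j\mapsto(X_j+X_0-\bar c_j)_+\quad(1\le j\le J),\qquad X_*\mapsto(X_*+R+\varphi_1)_+,\tag{12}$$
where $R=\sum_{j=1}^J\kappa_jX_j$. We choose $\bar c_j$ and $\kappa_j$ so that $R=\varphi_i-\varphi_1$ at evaluation point $i$.

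Let $c_i$ be the value of $X_0$ at that point, and let $c_0=-1$. The $c_i$ increase, are $O(N^2)$, and have gaps bounded below by a positive constant. Put $\bar c_j=(c_{j-1}+c_j)/2$. The argument of coordinate $j$ is then negative before evaluation $j$ and positive from then on, with a margin independent of $N$. Thus evaluation $i$ adds $(c_i-\bar c_j)_+$ to $X_j$, and adds
$$\psi_i=\sum_{j\le i}\kappa_j(c_i-\bar c_j)$$
to $R$.

Any bounded sequence $\psi_i$ is obtained in this way with $\kappa_j=O(N)$. Indeed, with $\psi_0=K_0=0$, the partial sums $K_i=\sum_{j\le i}\kappa_j$ need only satisfy
$$K_i+K_{i-1}=\frac{2(\psi_i-\psi_{i-1})}{c_i-c_{i-1}}.$$

If $\psi,\psi'$ are the two increments in step $n$, then
$$R(z_n)=R(x_n)+\beta\psi,\qquad R(y_n)=R(x_n)+(1-\alpha+\alpha\beta)\psi+\alpha\psi'.$$
To obtain the desired $R(x_{n+1})$, we need $R(y_n)=(R(x_{n+1})+\theta_nR(y_{n-1}))/(1+\theta_n)$. These values are bounded, being convex combinations of the desired ones; we may set $R(y_N)=0$. So the equations have bounded solutions $\psi,\psi'$. When $\alpha=0$, only the second equation is needed.

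Write (12) as $X\mapsto(X+AX+B)_+$. The only nonzero entries of $A$ are $A_{j0}=1$ and $A_{*j}=\kappa_j$. Let $P\ge N$ be a fixed power of $N$ that bounds $A$, $A^T$, $B$ and the above run in the maximum norm.

We may also require the following of $P$. Suppose that errors of size at most $e$ are added to the arguments of coordinates $0,\dots,J$, while each rectifier is kept on its present linear branch. Then these coordinates, their arguments, and $R$ change by at most $Pe$. This holds because the system is triangular, and each of these coordinates, once switched on, sums its errors twice with weights at most one.

*Step 3. The LASSO problem.* Let $\omega=P^{-5}$, $\mu=\omega/3$ and $\Gamma=\operatorname{diag}(1,\epsilon,\dots,\epsilon,\epsilon^2)$. Define
$$Q_0=\mu I-\epsilon(A+A^T),\qquad\lambda=\nu P^3,\qquad b_0=\lambda\mathbf 1+\nu\Gamma B.$$
Here $\epsilon$ and $\nu$ are fixed negative powers of $N$, small enough to give the stated bounds on $Q_0$ and $b_0$, and with $\epsilon P\le\omega/3$.

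We have $\Gamma^{-1}\epsilon(A+A^T)\Gamma=A+\epsilon^2A^T$. Also, soft thresholding at level $\lambda$ sends $t+\lambda$ to $t_+$ whenever $t\ge-2\lambda$. Substitute $x=\nu\Gamma X$. As long as $\|X\|_\infty\le2P$, the operator (2) for the data $(Q,b+sv)$ becomes
$$X\mapsto(X+AX+B+EX+B'+\xi\tilde v)_+,\qquad\xi=\frac{sv_M}{\nu\epsilon^2},\tag{13}$$
where
$$E=-\mu I+\epsilon^2A^T-\Gamma^{-1}(Q-Q_0)\Gamma,\qquad B'=\frac{\Gamma^{-1}(b-b_0)}{\nu},\qquad\tilde v=\frac{\epsilon^2\Gamma^{-1}v}{v_M}.$$
The last entry of $\tilde v$ is $1$, and the others are at most $\epsilon N\le\omega$ in absolute value. If $C$ is large and $0\le s\le N^{-C}$, then $E$, $B'$ and $\xi$ have maximum norm at most $\omega$.

Suppose that $|X_*|\le P$ up to evaluation $i$; Step 4 verifies this inductively. The errors in (13) are then at most $4P\omega$. By Step 2 and induction, the other coordinates stay within $4P^2\omega$ of their unperturbed values and keep their branches. So the argument of the last coordinate is
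$$X_*+\varphi_i+e_i,\qquad|e_i|\le1/N.\tag{14}$$

On an interval where the run so far is affine in $\xi$, denote derivatives by a dot. Let $\Omega$ and $\Omega'$ be the largest absolute derivatives so far of $X_*$ and of the other coordinates, respectively. Step 2 bounds both $\Omega'$ and $|\dot R|$ by $P\omega(\Omega+\Omega'+1)$. Hence $\Omega'\le\Omega+1$, and
$$|\dot e_i-1|\le(\Omega+1)/N.\tag{15}$$

*Step 4. Positions and slopes.* From now on we follow the last coordinate of the true run (13). Constants in $O(\cdot)$ depend only on $\alpha,\beta,\theta$. Let $U_j$ be the input of block $j$, and let $u_j$ be its relative position in $I_j$. For a stretch, put $\Psi_j(u)=1-u$. For a fold, let $\Psi_j$ be the V-shaped map with $\Psi_j(0)=\Psi_j(1)=1$ and $\Psi_j(u_*)=0$.

By (14), the first $n_0$ steps deviate from the model by $O(n_0^2/N)$, so $U_1\in I_1$. Suppose that $U_j\in I_j$. Throughout block $j$ and the next closed step, the run is within $O(\delta)$ of the model with input $U_j$, and within $O(\ell+\delta)$ of the reference run. Thus all arguments except the hinge argument have their intended signs, and $X_*$ stays bounded.

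In the model, the next relative position is $(\Psi_j(u_j)+\eta/2)/(1+\eta)$. As $\delta$ is small compared with $\eta\ell$, we obtain
$$u_{j+1}\in[0,1],\qquad|u_{j+1}-\Psi_j(u_j)|\le\eta.\tag{16}$$
This completes the induction. It also shows that the hinge argument can vanish only if $|u_j-u_*|\le\eta$.

Consider an interval of $\xi$ on which no hinge argument in blocks $1,\dots,j$ changes sign. The run is affine there up to the end of block $j$. We claim that
$$|\dot u_{j+1}|\ge(1-2\eta)\sigma_j|\dot u_j|,\tag{17}$$
where $\sigma_j=1$ for a stretch. For a fold, $\sigma_j=1/u_*$ if the hinge argument is positive, and $\sigma_j=1/(1-u_*)$ if it is negative.

During the first $n_0$ steps, (15) gives $\frac12\le\dot e_i\le\frac32$ for large $N$. So $\dot U_1\ge n_0/2$, and all derivatives of $X_*$ in these steps are $O(\dot U_1)$.

Suppose that (17) holds for the blocks before $j$. By (11), each fold compensates for the stretches preceding it. Hence $|\dot U_l|=O(|\dot U_j|)$ for $l\le j$. In particular, $1\le\delta n_0=O(\delta|\dot U_j|)$. Take $\Omega$ up to the end of block $j$. A closed step erases the past of $X_*$ except for the input, so (15) gives
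$$\Omega=O\Big(\max_{l\le j}|\dot U_l|+\max_i|\dot e_i|\Big)=O(|\dot U_j|+\delta\Omega).$$
Thus $\Omega=O(|\dot U_j|)$ and $\dot e_i=O(\delta|\dot U_j|)$. Consequently, $\dot u_{j+1}/\dot u_j$ differs by $O(\delta)$ from its model value, whose absolute value is $\sigma_j/(1+\eta)$. This proves (17).

The number of folds is at least a positive constant times $N$. By (11) and (17), each fold, together with the stretches preceding it, multiplies $|\dot u|$ by at least $\sqrt\sigma$. The run has finitely many affine pieces, and the last entry of $dy_N/ds$ is $v_M$ times the $\xi$-derivative of the final output. This proves (ii) for some $\rho>1$.

*Step 5. Growth of short intervals.* Let $\Xi_1$ be the interval of $\xi$ corresponding to $0\le s\le\rho^{-N}$. We choose nested intervals $\Xi_j$ on which the run is affine up to the start of block $j$. Let $L_j$ be the length of $u_j(\Xi_j)$. Then $L_1\ge\rho^{-N}$.

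Say that fold $j$ *splits* if its hinge argument changes sign on $\Xi_j$. In that case, the two pieces have $u_j$-lengths $L'$ and $L''$ with sum $L_j$, and
$$\max\Big\{\frac{L'}{u_*},\frac{L''}{1-u_*}\Big\}\ge L_j.$$
Let $\Xi_{j+1}$ be the closed piece with the larger product of length and $\sigma_j$. For all other blocks, let $\Xi_{j+1}=\Xi_j$. By (17), we always have $L_{j+1}\ge(1-2\eta)L_j$, and a fold that does not split gains an additional factor $\sigma$.

Suppose that two consecutive folds $j<j'$ both split. At one endpoint of $\Xi_{j'}=\Xi_{j+1}$ we have $|u_j-u_*|\le\eta$. By (16), the value of $u_{j'}$ there is within $\eta(k_0+1+1/(2c_*))$ of $0$ or $1$. At another point of $\Xi_{j'}$, it is within $\eta$ of $u_*$. By (11), $L_{j'}\ge c_*$.

Hence any two consecutive folds, with the stretches following them, turn a length $L_j$ into a length of at least $\min\{\sqrt\sigma L_j,c_*/2\}$. An incomplete last group loses at most a factor $2$. If $\rho>1$ is close enough to $1$, the final length is therefore at least $c_*/4$.

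So the last entry of $y_N(Q,b+sv)$ varies by at least $\nu\epsilon^2\chi\ell c_*/4$ over $0\le s\le\rho^{-N}$. Some value differs from the value at $s=0$ by at least half this amount. After enlarging $C$, this is (i). $\square$

**Remark 2.** Any other step size is obtained by rescaling $(Q,b,\lambda)$. To have $\gamma=1/L$ exactly, append an uncoupled coordinate with diagonal entry $1$ in $Q$ and entry $0$ in $b$; it remains zero. The exponential order in Theorem 2 cannot be exceeded, because the operator (2) is nonexpansive and each inertial step multiplies the largest previous error by at most $3$.

## 4. Applications

Let $(h_i,t_i)$, $i=1,\dots,m$, be training examples with $h_i\in\mathbb R^M$, $\|h_i\|\le1$ and $|t_i|\le1$. In an extreme learning machine, $h_i$ is the normalized output of the hidden layer. The output weight is found by minimizing
$$\frac1{2m}\sum_{i=1}^m(\langle h_i,x\rangle-t_i)^2+\lambda\|x\|_1.\tag{18}$$
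This is Example 1 with $Q=\frac1m\sum h_ih_i^T\preceq I$ and $b=\frac1m\sum t_ih_i$. We run Algorithm 1 from zero with $\gamma=1$.

**Theorem 3.** *(i) Let $\alpha=0$ and $\theta_n\equiv\theta\le1/2$. For every training set and every $\lambda\ge0$, changing one target by $\tau$ moves $y_n$ by at most $6n|\tau|/m$.*

*(ii) Let the parameters be as in Theorem 2. There is a constant $C'$ such that, for every large $m$, there are $\lambda>0$, integers $N,M\le C'\log m$, and a distribution of examples with $\|h\|\le1$ and $t=\pm1$, for which the following holds with probability at least $1-1/m$ over $m$ independent examples. For every $i$, the target $t_i$ can be changed within $[-1,1]$ by at most $1/m$ so that the new iterate $y_N'$ satisfies*
$$\big(\mathbb E_h\langle h,y_N'-y_N\rangle^2\big)^{1/2}\ge(\log m)^{-C'}.$$

**Proof.** Changing one target by $\tau$ changes the operator (2) by at most $|\tau|/m$ at every point. So (i) follows from Theorem 1.

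For (ii), apply Theorem 2 with $N=\lceil3\log m/\log\rho\rceil$. Let $t\in\{\pm1\}$ and $\zeta\in\{\pm1\}^M$ be independent and uniform, and put
$$h=t\big(b_0+(Q_0-b_0b_0^T)^{1/2}\zeta\big).$$
Then $\mathbb E[th]=b_0$ and $\mathbb E[hh^T]=Q_0$. For large $N$, the bounds on $Q_0$ and $b_0$ give $\|th-\sqrt\mu\,\zeta\|\le\sqrt\mu/2$. Hence $\sqrt\mu/2\le\|h\|\le1$ and $|h_M|\ge\|h\|/N$.

By Hoeffding's inequality, the empirical $Q$ and $b$ lie within $N^{-C}$ of $Q_0$ and $b_0$, except with probability at most
$$2(M^2+M)\exp\big(-mN^{-2C}/(2M^2)\big)\le1/m.$$
Replacing $t_i$ by $(1-\tau)t_i$ replaces $b$ by $b+sv$, where $v=-t_ih_i/\|h_i\|$ and $s=\tau\|h_i\|/m$. Theorem 2(i) supplies $s\le m^{-3}$, and so $\tau\le1/m$, with $\|y_N'-y_N\|\ge N^{-C}$. The conclusion follows from $Q_0\succeq\frac\mu2I$. $\square$

Theorem 1 also applies to classification with the logistic loss.

**Corollary 2.** *Let $f(x)=\frac1m\sum_i\log(1+e^{-t_i\langle h_i,x\rangle})$, with $\|h_i\|\le1$ and $t_i=\pm1$. Run Algorithm 1 from zero with $T_n=I-\gamma\nabla f$, $0<\gamma\le4$, $\alpha=0$ and $\theta_n\equiv\theta\le1/2$. Replacing one example moves $y_n$ by at most $12\gamma n/m$. For independent, identically distributed examples, the expected test loss and expected training loss of $y_n$ differ by at most the same amount.*

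**Proof.** Example 2 applies with rows $h_i/(2\sqrt m)$. Replacing one example changes $T_n$ by at most $2\gamma/m$, so Theorem 1 gives the first assertion. Each loss is $1$-Lipschitz. The second assertion follows by exchanging a training example with an independent test example, as in [7,8]. $\square$

## 5. Conclusions

For the forward–backward algorithm on the LASSO with step size at most $1/L$, constant inertia $\theta\in[0,1]$ is stable, uniformly over all problems, if and only if $\theta\le1/2$. Above this value, and for FISTA, the iterates can be exponentially sensitive on an open set of data and on random samples. Switching to summable parameters after the reported iterate has been computed does not remove this possibility.

For the two-step algorithm with $\alpha>0$, we have proved instability above $1/2$ but have not located the exact threshold. Our unstable problems are constructed, and we have not estimated $N_0$. We therefore make no claim about the particular data sets or random sigmoid layers used in [5].

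## References

1. Polyak, B.T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **1964**, *4*, 1–17.
2. Nesterov, Y. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR* **1983**, *269*, 543–547.
3. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
4. Tibshirani, R. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B* **1996**, *58*, 267–288.
5. Janngam, K.; Wattanataweekul, R. A new accelerated fixed-point algorithm for classification and convex minimization problems in Hilbert spaces with directed graphs. *Symmetry* **2022**, *14*, 1059.
6. Huang, G.-B.; Zhu, Q.-Y.; Siew, C.-K. Extreme learning machine: Theory and applications. *Neurocomputing* **2006**, *70*, 489–501.
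7. Bousquet, O.; Elisseeff, A. Stability and generalization. *J. Mach. Learn. Res.* **2002**, *2*, 499–526.
8. Hardt, M.; Recht, B.; Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. In *Proceedings of ICML*, 2016.
9. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
10. Lorenz, D.A.; Pock, T. An inertial forward-backward algorithm for monotone inclusions. *J. Math. Imaging Vis.* **2015**, *51*, 311–325.
11. Chen, Y.; Jin, C.; Yu, B. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
12. Attia, A.; Koren, T. Algorithmic instabilities of accelerated gradient descent. In *Advances in Neural Information Processing Systems*, 2021; arXiv:2102.02167.
13. Bolte, J.; Pauwels, E.; Vaiter, S. Automatic differentiation of nonsmooth iterative algorithms. In *Advances in Neural Information Processing Systems*, 2022.
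14. Lei, Y.; Wang, Z.; Yuan, X. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
15. Zames, G.; Falb, P.L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **1968**, *6*, 89–108.
16. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
17. Telgarsky, M. Benefits of depth in neural networks. In *Proceedings of COLT*, 2016.
18. Nakajo, K.; Shimoji, K.; Takahashi, W. Strong convergence to common fixed points of families of nonexpansive mappings in Banach spaces. *J. Nonlinear Convex Anal.* **2007**, *8*, 11–34.
19. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer, 2017.
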